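\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}^{\star}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp stability thresholds for finite-$N$ consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Consensus-Based Optimization (CBO) with $N$ agents, independent noises and a fixed inverse temperature $\alpha$. The objective is any locally Lipschitz, uniformly continuous perturbation of a smooth strongly convex function. For every $N\ge2$ and every $\alpha$, we prove that consensus forms exponentially fast in mean square if and only if $2\lambda>\sigma^2$ for anisotropic noise, and if and only if $2\lambda>D\sigma^2$ for isotropic noise. We also find the threshold for every other moment and the exact almost sure rate. This corrects the stochastic stability theorems of G\"ottlich, Heieck and Neuenkirch and extends them to the isotropic model, which they left open. An example shows that the mean square criterion fails without an assumption on the objective.
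\end{abstract}

\section{Introduction}

\subsection{Outline}

Finding a global minimizer of a function $f:\R^D\to\R$ that need be neither convex nor smooth is a basic task of applied mathematics. In practice it is often left to metaheuristics, which move a population of candidates by a mixture of deterministic and random steps and rarely come with proofs.

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a metaheuristic that was designed to be analyzed. Agents $Z^1_t,\dots,Z^N_t\in\R^D$ are attracted by the weighted mean
\[
\nu(z)=\sum_{n=1}^N a_n(z)z^n,\qquad a_n(z)=\frac{e^{-\alpha f(z^n)}}{\sum_k e^{-\alpha f(z^k)}},
\]
and are perturbed by independent $D$-dimensional Brownian motions $W^n$. The \emph{anisotropic} model \cite{CJLZ}, in which $\circ$ is the Hadamard product, and the \emph{isotropic} model are
\begin{align}
dZ^n_t&=-\lambda\,(Z^n_t-\nu(Z_t))\,dt+\sigma\,(Z^n_t-\nu(Z_t))\circ dW^n_t,\label{eq:aniso}\\
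dZ^n_t&=-\lambda\,(Z^n_t-\nu(Z_t))\,dt+\sigma\,\|Z^n_t-\nu(Z_t)\|\,dW^n_t.\label{eq:iso}
\end{align}
We set $\tau=1$ for \eqref{eq:aniso} and $\tau=D$ for \eqref{eq:iso}.

In the mean-field limit and for large $\alpha$, the condition $2\lambda>\tau\sigma^2$ gives exponential decay down to a prescribed accuracy \cite{FKR1,FKR2}. Finite-horizon error bounds for the particle algorithm follow \cite{FKR1,BRV}. Less is known about the limit $t\to\infty$ at fixed $N$. If all agents share one noise, their differences solve a closed linear equation \cite{HJK}. For independent noises and bounded Lipschitz $f$, Gerber, Hoffmann, Kim and Vaes \cite{GHKV} prove mean square consensus when
\[
2\lambda>\tau\sigma^2\big(1+e^{\alpha(\sup f-\inf f)/2}\big)^2,
\]
so the noise has to be exponentially small in $\alpha$. The discrete-time results of \cite{KHJK,BM} need the noise to vanish as $N$ grows. Other results concern modified algorithms \cite{CLS,BHW}. In particular, Byeon, Ha and Won \cite{BHW} obtain conditions independent of $N$ for a discrete scheme in which $\nu$ is replaced by the best agent.

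The closest work is that of G\"ottlich, Heieck and Neuenkirch \cite{GHN}. They state that for every $f$, $N$ and $\alpha$ the system \eqref{eq:aniso} approaches consensus with exact almost sure rate $\lambda+\sigma^2/2$ and exact mean square rate $2\lambda-\sigma^2$. They leave \eqref{eq:iso} open. Their proof uses $P(v\circ dW)=(Pv)\circ dW$ for the centering projection $P$, and this identity does not hold. We shall see that both statements fail as well.

We determine the correct thresholds, for both models at once, in three steps.
\begin{itemize}
\item In Section \ref{sec:local} we study the system near consensus, for arbitrary $f$. Whenever the agents converge to a common point, they contract at the exact rate
\[
\delta=\lambda-\sigma^2\gamma_{N,\tau},
\]
where $\gamma_{N,\tau}$ depends on neither $f$ nor $\alpha$ (Theorem \ref{thm:rate}). For $\tau=1$ this rate is strictly smaller than $\lambda+\sigma^2/2$.
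\item Section \ref{sec:global} contains the main results. They hold for every $N\ge 2$, every $\alpha>0$ and every initial state, for a class of objectives that contains the Rastrigin function and every Lipschitz function plus $\eps\|x\|^2$. Put
\[
p^\star=\frac{2\lambda}{\sigma^2}+2-\tau .
\]
Consensus is reached almost surely if $\delta>0$ and $p^\star>0$ (Theorem \ref{thm:as}). The $p$-th moment decays exponentially if and only if $\delta>0$ and $p<p^\star$ (Theorem \ref{thm:ms}). For $p=2$ this is exactly the mean-field condition $2\lambda>\tau\sigma^2$.
\item In Section \ref{sec:example} we show that for general $f$ no condition on $\lambda$ and $\sigma$ alone implies mean square stability.
\end{itemize}

Several ingredients are borrowed. We use the projection and the stability viewpoint of \cite{GHN}. The constant $\gamma_{N,\tau}$ is given by Khasminskii's formula \cite{Kh}, and Lyapunov functions built from the angular motion are classical \cite{Bax}. The functional $\sum_n e^{-\alpha f(z^n)}$ appears in \cite{CCTT,HJK}. That the best agent stays put until it is overtaken is the mechanism of \cite{BHW}. It is not literally true for finite $\alpha$, and our main new step is a substitute for it that is uniform over the state space (Lemmas \ref{lem:F} and \ref{lem:anchor}). Like \cite{GHN}, we study whether consensus forms and not the quality of the limit point.

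\subsection{Notation}

Throughout, $N\ge2$, $\alpha,\sigma>0$, $\lambda\in\R$, and $f$ is locally Lipschitz. The norm $\|\cdot\|$ is Euclidean, and $P=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$. We split vectors of $\R^D$ into $J=D/\tau$ blocks of length $\tau$. For a state $z=(z^1,\dots,z^N)$, the $j$-th block of agent $n$ is $z^{n,j}\in\R^\tau$, and $z^{:,j}=(z^{1,j},\dots,z^{N,j})$. The gradient in block $j$ is $\nabla_j$. With $\bar z=\frac1N\sum_nz^n$ we put
\[
y^n=z^n-\nu(z),\qquad e^n=z^n-\bar z,\qquad r_j=\|e^{:,j}\|,\qquad r=\|e\|,\qquad \omega=\sum_n\big|a_n-\tfrac1N\big| .
\]
Thus $r$ is the distance to the consensus manifold $\cG=\{z:z^1=\dots=z^N\}$. Along the process we write $Y_t$ and $E_t$ for $y$ and $e$. The initial state $Z_0=z$ is deterministic, and functions written without an argument are evaluated at $z$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend neither on the state nor on time, while $C_T$ may depend on a horizon $T$.

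\section{System near Consensus}\label{sec:local}

We first fix the notions of stability.

\begin{definition}[Global Exponential Stability, cf.\ {\cite[Chapter 4]{Mao}}]
The system is \emph{almost surely globally exponentially stable} if there is $c>0$ with $\limsup_{t\to\infty}\frac1t\ln\|E_t\|\le-c$ almost surely for every $z$. It is \emph{globally exponentially stable in $p$-th mean} if there is $c>0$ with $\limsup_{t\to\infty}\frac1t\ln\E\|E_t\|^p\le-c$ for every $z$.
\end{definition}

\subsection{System Description}

In \eqref{eq:aniso} the sign of each diffusion coefficient can be absorbed into its Brownian motion. Hence both models have the law of the solution of
\begin{equation}\label{eq:sde}
dZ^{n,j}_t=-\lambda Y^{n,j}_t\,dt+\sigma\|Y^{n,j}_t\|\,dW^{n,j}_t .
\end{equation}
The coefficients are locally Lipschitz and grow linearly. So there is a unique global solution, which is strong Markov and has all moments. We denote its generator by $\cL$. Since $\nu$ is a convex combination of the agents,
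\begin{equation}\label{eq:y}
\|y^{n,j}\|\le 2r_j,\qquad \|y^{n,j}-e^{n,j}\|\le\omega r_j .
\end{equation}
Centering \eqref{eq:sde} gives
\begin{equation}\label{eq:E}
dE^{n,j}_t=-\lambda E^{n,j}_t\,dt+\sigma\sum_kP_{nk}\|Y^{k,j}_t\|\,dW^{k,j}_t .
\end{equation}
This equation is not closed, and it involves the noises of all agents. It replaces the decoupled linear equation of \cite{GHN}. From $\sum_n\|y^n\|^2=r^2+N\|\nu-\bar z\|^2$ we get
\begin{equation}\label{eq:r2}
\cL r^2=-\Big(2\lambda-\tau\sigma^2\big(1-\tfrac1N\big)\Big)r^2+\tau\sigma^2(N-1)\|\nu-\bar z\|^2 .
\end{equation}

\begin{lemma}[A Priori Bounds]\label{lem:apriori}
If $r_j(z)=0$, then $r_j(Z_t)=0$ for all $t$. Otherwise $r_j(Z_t)>0$ for all $t$, and
\[
\ln r_j(Z_t)=\ln r_j(z)-\lambda t+\int_0^t\beta_s\,ds+M_t,
\]
where $M$ is a continuous martingale, and $|\beta|$ and $d\langle M\rangle/dt$ are bounded in terms of $N,D,\sigma$ only. The same holds for $r$. With $\Theta_T=\sup_{t\le T}\|Z_t-z\|$ we have, for every $p>0$,
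\[
\E\sup_{t\le T}r_j(Z_t)^p\le C_Tr_j^p,\qquad \E\,\Theta_T^p\le C_Tr^p,\qquad \E\sup_{s\le t}\|Z_s\|^p\le Ce^{Ct}\|z\|^p .
\]
\end{lemma}

\begin{proof}
If $r_j(z)=0$, apply Gronwall's lemma to $\E\,r_j(Z_t)^2$. Otherwise apply It\^o's formula to \eqref{eq:E} up to the first zero of $r_j(Z_t)$. By \eqref{eq:y} the coefficients are bounded as claimed, so the logarithm cannot reach $-\infty$ in finite time. The first moment bound follows from Doob's inequality for exponential martingales. The second follows from the first, \eqref{eq:y} and the Burkholder--Davis--Gundy inequality. The third follows by iterating the second over unit intervals.
\end{proof}

\begin{lemma}[Change of Drift]\label{lem:girsanov}
Let $\E^{\lambda'}$ refer to the system with $\lambda'$ in place of $\lambda$. For every functional $\Phi\ge0$ of the path on $[0,T]$,
\[
\big(\E^{\lambda'}\Phi\big)^2\le\exp\big(NJ(\lambda-\lambda')^2T/\sigma^2\big)\,\E^{\lambda}\Phi^2 .
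\]
\end{lemma}

\begin{proof}
One passes from $\lambda$ to $\lambda'$ by giving $W^{n,j}$ the drift $(\lambda-\lambda')Y^{n,j}/(\sigma\|Y^{n,j}\|)$, with $0/0=0$. The exponential factor bounds the second moment of the Girsanov density. Now use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Exact Rate of Convergence}

Near consensus the weights are almost equal. We therefore consider
\[
de^n=\sum_kP_{nk}\|e^k\|\,dW^k\qquad\text{on}\qquad H=\Big\{e\in(\R^\tau)^N:\sum_ne^n=0\Big\}.
\]
This equation is homogeneous, so $e/\|e\|$ solves an SDE with Lipschitz coefficients on the unit sphere $\mathbb S$ of $H$. Its generator $\cA$ has smooth coefficients, because only the squares $\|e^k\|^2$ enter. The drift of $\ln\|e\|$ is $Q(e/\|e\|)$, where
\[
Q(e)=\frac\tau2\Big(1-\frac1N\Big)-\sum_n\|e^n\|^4,\qquad e\in\mathbb S .
\]
Call a probability measure $\pi$ on $\mathbb S$ \emph{stationary} if $\int\cA u\,d\pi=0$ for all smooth $u$. The martingale problem for $\cA$ is well posed, so by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK} these are exactly the invariant measures of the diffusion. At least one exists by compactness.

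\begin{lemma}[Lyapunov Exponent]\label{lem:gamma}
The number $\gamma=\gamma_{N,\tau}=\int Q\,d\pi$ is the same for all stationary $\pi$. For every $\eps>0$ there are $u_\pm\in C^\infty(\mathbb S)$ with
\[
Q+\cA u_+\le\gamma+\eps,\qquad Q+\cA u_-\ge\gamma-\eps .
\]
\end{lemma}

\begin{proof}
For $N=2$ the function $Q$ is constant. Let $N\ge3$. We show that $\pi$ is unique.

Let $s(e)$ be the first coordinate of $e^n$ and $u=\eta\sqrt{s^2+\eta^2}$. As a function of $s$, this $u$ is convex, has slope at most $\eta$, and has second derivative $1$ at zero. On $\{s=0\}$ the quadratic variation of $s$ has density $\sum_kP_{nk}^2\|e^k\|^2\ge N^{-2}$. Hence
\[
\cA u\ge\tfrac12N^{-2}\mathbf 1_{\{s=0\}}-C\eta .
\]
Integrating and letting $\eta\to0$ gives $\pi(e^n=0)=0$.

So $\pi$ is carried by the open set $\mathcal O\subset\mathbb S$ on which at most one $e^n$ vanishes. Any $N-1$ columns of $P$ span $\mathbf 1_N^\perp$, so $\cA$ is elliptic on $\mathcal O$. The set $\mathcal O$ is connected, because it is the radial projection of the complement in $H$ of finitely many subspaces of codimension $2\tau\ge2$. By elliptic regularity and the strong maximum principle, $\pi$ has a smooth, strictly positive density on $\mathcal O$. If there were two different invariant measures, the normalized positive and negative parts of their difference would be invariant and mutually singular. This is impossible.

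Finally, the minimax theorem \cite{Sion} applies to the bilinear pairing below, with $\pi$ ranging over the compact convex set of all probability measures on $\mathbb S$:
\[
\inf_u\max_{\mathbb S}(\pm Q+\cA u)=\max_\pi\inf_u\int(\pm Q+\cA u)\,d\pi=\pm\gamma .
\]
The last step holds because the inner infimum is $-\infty$ unless $\pi$ is stationary.
\end{proof}

Put $\delta=\lambda-\sigma^2\gamma$. For $r_j>0$ define $\ell_j^\pm(z)=\ln r_j+u_\pm(e^{:,j}/r_j)$. Multiplying $e^{:,j}$ by $c>0$ adds $\ln c$ to this function, so the drift in \eqref{eq:E} contributes exactly $-\lambda$. The second derivatives are $O(r_j^{-2})$. By \eqref{eq:y}, replacing $\|y^{k,j}\|^2$ with $\|e^{k,j}\|^2$ therefore costs $O(\omega)$, and
\begin{equation}\label{eq:ell}
\cL\ell_j^+\le-\delta+\sigma^2\eps+C_\eps\omega,\qquad \cL\ell_j^-\ge-\delta-\sigma^2\eps-C_\eps\omega .
\end{equation}
The martingale part of $\ell^\pm_j(Z_t)$ has a bounded quadratic variation density, so it is $o(t)$ almost surely.

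Let $\mathcal C$ be the event that all agents converge to one common point. On $\mathcal C$ we have $\omega(Z_t)\to0$. Since $\eps$ is arbitrary, $\frac1t\ln r_j(Z_t)\to-\delta$ on $\mathcal C$ for every block with $r_j(z)>0$. Conversely, if $\|E_t\|$ decays exponentially, the drift and the quadratic variation density in \eqref{eq:sde} are integrable in time, and $\mathcal C$ occurs.

On $\mathbb S$ we have $\frac1N\le\sum_n\|e^n\|^4\le\max_n\|e^n\|^2\le1-\frac1N$. For $N=3$ and $\tau=1$ the sum is identically $\frac12$. We have proved the following.

\begin{theorem}[Exact Almost Sure Rate]\label{thm:rate}
Let $f$ be any locally Lipschitz function and $z\notin\cG$. Up to null sets, $\mathcal C$ contains the event $\{\limsup_{t\to\infty}\frac1t\ln\|E_t\|<0\}$, and
\[
\lim_{t\to\infty}\frac1t\ln\|E_t\|=-\delta=-\lambda+\sigma^2\gamma_{N,\tau}\qquad\text{on }\mathcal C .
\]
Moreover $\gamma_{2,\tau}=\frac{\tau-2}4$, $\gamma_{3,1}=-\frac16$, and
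\begin{equation}\label{eq:gammabounds}
\frac{\tau-2}{2}\Big(1-\frac1N\Big)\le\gamma_{N,\tau}\le\frac\tau2\Big(1-\frac1N\Big)-\frac1N .
\end{equation}
\end{theorem}

For anisotropic noise, $\delta\le\lambda+\frac{\sigma^2}2(1-\frac1N)$. So the decay rate $\lambda+\sigma^2/2$ stated in \cite{GHN} is attained for no $f$ and no $N$. The correct values for two and three agents are $\lambda+\sigma^2/4$ and $\lambda+\sigma^2/6$.

\section{Full System}\label{sec:global}

We now show that consensus is reached from every initial state. Far from consensus the weights are not close to $1/N$, and the last term of \eqref{eq:r2} can dominate. We control it through the objective.

\begin{assumption}\label{ass}
We have $f=g+h$. Here $g\in C^2(\R^D)$ satisfies $\mu I_D\le\nabla^2g\le LI_D$ for some $0<\mu\le L$, and $h$ is locally Lipschitz and uniformly continuous.
\end{assumption}

No smallness is required of $h$, so on a bounded set $f$ can be any Lipschitz function. Assumption \ref{ass} is in force throughout this section.

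\subsection{System Description}

We may assume that $h$ is bounded. Indeed, uniform continuity gives $|h(x)-h(x')|\le C(1+\|x-x'\|)$. Hence the mollification $h_K$ of $h$ at scale $K\ge1$ satisfies $|h-h_K|\le CK$, $\|\nabla h_K\|\le C$ and $\|\nabla^2h_K\|\le C/K$. For large $K$ we replace $(g,h)$ with $(g+h_K,h-h_K)$.

Let $\phi=\alpha(g-\min g)\ge0$ and define
\[
m(z)=\min_n\phi(z^n),\qquad F(z)=-\ln\sum_ne^{-\phi(z^n)},\qquad b_n(z)=e^{F(z)-\phi(z^n)} .
\]
Then $m-\ln N\le F\le m$, $\sum_nb_n=1$, and $cb_n\le a_n\le Cb_n$. By convexity and $b_n\le e^{-(\phi(z^n)-m)}$,
\begin{equation}\label{eq:nu}
\phi(\nu)\le\sum_na_n\phi(z^n)\le m+C,\qquad\text{and hence}\qquad\|\nu\|^2\le C(1+m).
\end{equation}

For $v,w\in\R^D$ let $[v,w]=(\sum_j\|v^j\|^2\|w^j\|^2)^{1/2}$. This is a seminorm in each argument, and $|v\cdot w|/\sqrt J\le[v,w]\le\|v\|\|w\|$. Put
\[
\xi_n=[y^n,\nabla\phi(z^n)].
\]
The martingale parts of the processes $\phi(Z^n_t)$ are orthogonal and have quadratic variation densities $\sigma^2\xi_n^2$. Strong convexity and \eqref{eq:nu} give
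\[
\tfrac{\alpha\mu}2\|y^n\|^2\le\phi(\nu)-\phi(z^n)+y^n\cdot\nabla\phi(z^n)\le C+\sqrt J\,\xi_n .
\]
Since $\nabla^2\phi$ is bounded, it follows that
\begin{equation}\label{eq:xi}
\|y^n\|^2\le C(1+\xi_n),\qquad|\cL\,\phi(z^n)|\le C(1+\xi_n).
\end{equation}

The first lemma says that the best value rises at most at a bounded speed.

\begin{lemma}[Growth of the Best Value]\label{lem:F}
There are $\kappa_0,C_0>0$ such that $\exp(\kappa F(Z_t)-\kappa C_0t)$ is a supermartingale for every $\kappa\in(0,\kappa_0]$.
\end{lemma}

\begin{proof}
By It\^o's formula,
\begin{equation}\label{eq:LF}
\frac{\cL e^{\kappa F}}{\kappa e^{\kappa F}}=\sum_nb_n\,\cL\phi(z^n)+\frac{\sigma^2}2\sum_n\big(\kappa b_n^2-b_n(1-b_n)\big)\xi_n^2 .
\end{equation}
Label the agents so that $\phi(z^1)=m$, and put $\Xi^2=\sum_{k\ge2}b_k\xi_k^2$. Then $b_1\ge1/N$, and $b_k\le\frac12$ for $k\ge2$. Since $\sum_na_ny^n=0$, we have $y^1=-\sum_{k\ge2}(a_k/a_1)y^k$ with $a_k/a_1\le Cb_k$. In particular $\|y^1\|\le C\sum_{k\ge2}b_k\|y^k\|$. Using $\|\nabla\phi(z^1)-\nabla\phi(z^k)\|\le C(\|y^1\|+\|y^k\|)$, Jensen's inequality and \eqref{eq:xi}, we obtain
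\[
\xi_1\le C\sum_{k\ge2}b_k\Big(\xi_k+\|y^k\|\big(\|y^k\|+\|y^1\|\big)\Big)\le C\sum_{k\ge2}b_k\big(\xi_k+\|y^k\|^2\big)\le C(1+\Xi).
\]
Thus \eqref{eq:LF} is at most $C(1+\Xi)+C\kappa(1+\Xi^2)-\frac{\sigma^2}4\Xi^2$. For small $\kappa$ this is bounded by a constant $C_0$. A positive local supermartingale is a supermartingale.
\end{proof}

The weights react to displacements of the order of the inverse gradient. We therefore introduce
\[
G_j(z)=1+\min_n\|\nabla_j\phi(z^n)\| .
\]
The next lemma says that, unless the best value drops, $\nu$ stays within $O(1/G_j)$ of the initially best agent in block $j$. This holds however widely the other agents are spread.

\begin{lemma}[Anchoring of the Consensus Point]\label{lem:anchor}
For all $T,A,\eta>0$ there is $K<\infty$ with the following property. Let $z$ be any state, labeled so that $\phi(z^1)=m(z)$, and let $\Omega_A=\{\inf_{t\le T}m(Z_t)\ge m(z)-A\}$. Then there is a stopping time $\zeta\le T$ with
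\[
\Prob(\Omega_A\cap\{\zeta<T\})\le\eta,\qquad G_j(z)^2\,\E\int_0^\zeta\|\nu(Z_t)^j-z^{1,j}\|^2\,dt\le K\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
Let $I_t=\int_0^t\xi_1(Z_s)^2ds$. By \eqref{eq:xi} and the Dambis--Dubins--Schwarz theorem there is a standard Brownian motion $B$ with
\[
\phi(Z^1_t)-m(z)\le C\big(T+\sqrt{TI_t}\big)+\sigma B(I_t),\qquad t\le T .
\]
On $\Omega_A$ the left side is at least $-A$. Hence on $\Omega_A\cap\{I_T\ge K_1\}$ we have
\[
\sigma B(s)\ge-A-C\big(T+\sqrt{Ts}\big)\qquad\text{for all }s\le K_1 .
\]
The probability of this last event does not depend on $z$. By the law of the iterated logarithm it tends to $0$ as $K_1\to\infty$. Fix $K_1$ so that it is at most $\eta/2$, and put $\zeta_1=T\wedge\inf\{t:I_t=K_1\}$.

By \eqref{eq:xi}, $\int_0^{\zeta_1}\|Y^1_t\|^2dt\le C(T+\sqrt{TK_1})$. So $\E\sup_{t\le\zeta_1}\|Z^1_t-z^1\|^2$ is bounded uniformly in $z$. Choose $K_2$ such that $\|Z^1_t-z^1\|$ reaches $K_2$ by time $\zeta_1$ with probability at most $\eta/2$. Let $\zeta$ be the minimum of $\zeta_1$ and this hitting time. The first claim follows.

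For $t\le\zeta$ we have $G_j(z)\le1+\|\nabla_j\phi(Z^1_t)\|+CK_2$, and so
\[
G_j(z)\|Y^{1,j}_t\|\le\xi_1(Z_t)+(1+CK_2)\|Y^1_t\| .
\]
Thus $G_j(z)^2\int_0^\zeta\|Y_t^{1,j}\|^2dt$ is bounded uniformly in $z$. By \eqref{eq:sde} the same is true of $G_j(z)^2\,\E\sup_{t\le\zeta}\|Z^{1,j}_t-z^{1,j}\|^2$. It remains to write $\nu(Z_t)-z^1=(Z^1_t-z^1)-Y^1_t$.
\end{proof}

\subsection{Almost Sure Global Exponential Stability}

If $\nu$ were frozen, each block of $Z^n-\nu$ would solve $dX=-\lambda X\,dt+\sigma\|X\|\,dW$ in $\R^\tau$. The norm of $X$ is a geometric Brownian motion, with
\begin{equation}\label{eq:Lambda}
\E\|X_t\|^p=e^{\Lambda(p)t}\|X_0\|^p,\qquad\Lambda(p)=\frac{\sigma^2}2\,p\,(p-p^\star).
\end{equation}
To transfer this to the true system we give a small weight to paths on which the best value drops. For $T\ge4/\kappa_0$ let
\[
w_T=\exp\big((F(Z_T)-F(z))/T\big).
\]
By Lemma \ref{lem:F}, $\E w_T^4\le e^{4C_0}$, uniformly in $T$ and $z$.

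\begin{lemma}[Contraction far from Consensus]\label{lem:far}
Let $0<p\le\frac12$ and $2p<p^\star$. For every sufficiently large $T$ there is $K<\infty$ such that, for all $z$ and $j$,
\[
\E\big[w_T\,r_j(Z_T)^p\big]\le\tfrac14r_j^p+KG_j^{-p}.
\]
\end{lemma}

\begin{proof}
Take $\zeta$ from Lemma \ref{lem:anchor}, with $A$ and $\eta$ to be chosen. Let $X^n$ solve the frozen equation driven by $W^{n,j}$, with $X^n_0=z^{n,j}-z^{1,j}$. The process $Z^{n,j}-z^{1,j}$ solves the same equation, except that $\nu(Z_t)^j-z^{1,j}$ is subtracted from the argument of both coefficients. These coefficients are globally Lipschitz. So Gronwall's lemma gives
\[
\E\|Z^{n,j}_\zeta-z^{1,j}-X^n_\zeta\|^2\le K'G_j^{-2},
\]
where $K'$ depends on $T,A,\eta$ but not on $z$. Since $r_j(Z_T)\le\sum_n\|Z^{n,j}_T-z^{1,j}\|$ and $2p\le1$, equation \eqref{eq:Lambda} yields
\[
\E\big[r_j(Z_T)^{2p};\zeta=T\big]\le2Ne^{\Lambda(2p)T}r_j^{2p}+N(K')^pG_j^{-2p}.
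\]
We have $\Lambda(2p)<0$. By the Cauchy--Schwarz inequality, for large $T$ the event $\{\zeta=T\}$ therefore contributes at most $\frac18r_j^p+KG_j^{-p}$. How large $T$ must be does not depend on $A$ or $\eta$. Fix such a $T$.

By Lemma \ref{lem:apriori}, the event $\{\zeta<T\}$ contributes at most $C_Tr_j^p\,\E[w_T^2;\zeta<T]^{1/2}$. On the complement of $\Omega_A$ there is a first time at which $m(Z_t)=m(z)-A$. At that time $F(Z_t)\le F(z)-A+\ln N$. Optional stopping in Lemma \ref{lem:F} gives
\[
\E[w_T^2;\zeta<T]\le e^{2C_0}\big(\sqrt\eta+e^{-2(A-\ln N)/T}\big).
\]
For small $\eta$ and large $A$ the contribution is at most $\frac18r_j^p$.
\end{proof}

Assume now that $\delta>0$ and $p^\star>0$. By \eqref{eq:ell} we can choose $u_+$ and $\omega_0>0$ such that $\cL\ell_j^+\le-\delta/2$ on $\{\omega\le\omega_0\}$. Hence there is $p_1\in(0,1]$ with
\begin{equation}\label{eq:near}
\cL e^{p\ell_j^+}\le-\tfrac14p\delta\,e^{p\ell_j^+}\qquad\text{on }\{\omega\le\omega_0\},\quad0<p\le p_1 .
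\end{equation}
Fix $q>0$ with $6q<\min\{p_1,p^\star\}$. We measure the size of the swarm by
\[
U(z)=\sum_j\big((G_jr_j)^q+r_j^{3q}\big).
\]
Note that $r^q\le U$ and $r^{3q}\le U$. Since $G_j(Z_t)\le G_j+C\Theta_t$,
\begin{equation}\label{eq:U}
U(Z_t)\le\sum_j\big(G_j^q\,r_j(Z_t)^q+r_j(Z_t)^{3q}\big)+C\big(\Theta_t\,r(Z_t)\big)^q .
\end{equation}

\begin{lemma}[Three Regimes]\label{lem:three}
There are $T,K,\eps>0$ such that:
\begin{enumerate}
\item[(a)] $\E[w_TU(Z_T)]\le\frac12U(z)+K$ for all $z$;
\item[(b)] $\E[(1+w_T)U(Z_T)]\le\frac12U(z)$ if $U(z)\le\eps$;
\item[(c)] $\inf_{U(z)\le4K}\Prob(U(Z_T)\le\eps/2)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For any large $T$, apply Lemma \ref{lem:far} with $p=q$ and $p=3q$ to the sum in \eqref{eq:U}. By Lemma \ref{lem:apriori} and H\"older's inequality, the last term of \eqref{eq:U} contributes at most $C_Tr^{2q}\le\frac14r^{3q}+C_T'$.

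(b) We have $|\phi(z^n)-\phi(z^k)|\le C\sum_j(G_j+r)r_j$, and $h$ is uniformly continuous. Hence $\omega(z)\to0$ uniformly as $U(z)\to0$. Let $\zeta$ be the first time at which $\omega(Z_t)\ge\omega_0$. By \eqref{eq:U} and Lemma \ref{lem:apriori}, $\E\sup_{t\le T}U(Z_t)\le C_T(U+U^2)$. So for fixed $T$, $\Prob(\zeta\le T)\to0$ uniformly as $U(z)\to0$. For $p\in\{2q,6q\}$, inequality \eqref{eq:near} and Lemma \ref{lem:apriori} give
\[
\E\,r_j(Z_T)^p\le\big(Ce^{-p\delta T/4}+C_T\Prob(\zeta\le T)^{1/2}\big)r_j^p .
\]
Squaring \eqref{eq:U}, we obtain
\[
\E\,U(Z_T)^2\le\big(Ce^{-q\delta T/2}+C_T\Prob(\zeta\le T)^{1/2}+C_TU^2\big)U^2 .
\]
Recall that $\E(1+w_T)^2$ is bounded uniformly in $T$. Choose $T$ large and then $\eps$ small, and use the Cauchy--Schwarz inequality.

(c) By Lemma \ref{lem:apriori}, $\E^{\lambda'}r_j(Z_t)^2\le e^{(C-2\lambda')t}r_j^2$ with $C$ independent of $\lambda'$. For large $\lambda'$, equation \eqref{eq:sde} then gives $\E^{\lambda'}\Theta_T^2\le C_T(\lambda')^2r^2$. By \eqref{eq:U} and H\"older's inequality, $\E^{\lambda'}U(Z_T)\to0$ as $\lambda'\to\infty$, uniformly on $\{U\le4K\}$. Fix $\lambda'$ for which the event in (c) has probability at least $\frac12$ on this set, and apply Lemma \ref{lem:girsanov}.
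\end{proof}

We combine the three regimes into one Lyapunov function. For $z\notin\cG$ put
\[
S=\ln\max\Big\{\frac{w_TU(Z_T)}{U(z)},\frac18\Big\},\qquad\chi=\min\{U/\eps,1\}.
\]
By (a) and (b), $\E e^S\le1+K/\eps$ for all $z$, and $\E e^S\le\frac78$ unless $\eps<U(z)<4K$. By (b) and $\chi\le1$, we have $\E\chi(Z_T)\le\chi(z)$ for all $z$. By (c), $\E\chi(Z_T)\le\chi(z)-c$ if $\eps<U(z)<4K$. Hence for large $K_3$ the variable $S'=S+K_3(\chi(Z_T)-\chi(z))$ satisfies
\[
\E S'\le\ln\tfrac78,\qquad\E e^{|S'|}\le C\qquad\text{for all }z\notin\cG .
\]
For a small $\theta\in(0,\frac12]$ we get $\E e^{\theta S'}\le1+\theta\ln\frac78+C\theta^2=:\rho<1$. The locally bounded function
\[
V=\big(e^{F/T+K_3\chi}\,U\big)^\theta
\]
obeys $V(Z_T)\le e^{\theta S'}V(z)$. By the Markov property, $\E V(Z_{kT})\le\rho^kV(z)$. Since $F\ge-\ln N$, we have $V\ge c\,r^\vartheta$ with $\vartheta=q\theta<\min\{1,p^\star\}$. Together with Lemma \ref{lem:apriori} this gives
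\begin{equation}\label{eq:small}
\E\sup_{t\le s\le t+1}\|E_s\|^\vartheta\le CV(z)e^{-ct},\qquad t\ge0 .
\end{equation}
By the Borel--Cantelli lemma, $\|E_t\|$ decays exponentially almost surely. Theorem \ref{thm:rate} identifies the rate.

We turn to the converse. If $\delta\le0$, Theorem \ref{thm:rate} excludes exponential decay. Suppose that $p^\star<0$. Start with $z^2=\dots=z^N=0$ and $z^{1,1}=x$. By Lemma \ref{lem:F}, the maximal inequality and \eqref{eq:nu}, with probability at least $\frac34$ we have $\|\nu(Z_t)\|^2\le C(1+t)$ for all $t$. Here $C$ does not depend on $x$.

For a small $\eta\in(0,\frac12)$, stop the process when $\|\nu(Z_t)\|\ge\eta\|Z^{1,1}_t\|$. Until then, $\ln\|Z^{1,1}_t\|$ has drift at least $-\sigma^2p^\star/2-C\eta=:2c>0$ and a bounded quadratic variation density. For a large $A$ independent of $x$, its martingale part stays above $-A-ct$ with probability at least $\frac34$. On both events, $\|Z^{1,1}_t\|\ge\|x\|e^{ct-A}$ up to the stopping time. If $\|x\|$ is large, the stopping time is then infinite. So $\|E_t\|\to\infty$ with probability at least $\frac12$.

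Finally, for $\tau\le2$ the lower bound in \eqref{eq:gammabounds} shows that $\delta>0$ implies $p^\star>0$. We have obtained our first main result.

\begin{theorem}[Almost Sure Global Exponential Stability]\label{thm:as}
Let Assumption \ref{ass} hold, and let $N\ge2$ and $\alpha>0$ be arbitrary. If $\lambda>\sigma^2\gamma_{N,\tau}$ and $2\lambda>(\tau-2)\sigma^2$, then from every $z\notin\cG$ the agents converge almost surely to a common random point, and
\[
\lim_{t\to\infty}\frac1t\ln\|E_t\|=-(\lambda-\sigma^2\gamma_{N,\tau})\qquad\text{almost surely}.
\]
If $\lambda\le\sigma^2\gamma_{N,\tau}$ or $2\lambda<(\tau-2)\sigma^2$, the system is not almost surely globally exponentially stable. In particular, the anisotropic system is almost surely globally exponentially stable if and only if $\lambda>\sigma^2\gamma_{N,1}$.
\end{theorem}

\subsection{Mean Square Global Exponential Stability}

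Estimate \eqref{eq:small} concerns one small moment. Higher moments are governed by single agents that travel far beyond the reach of $\nu$.

\begin{lemma}[Moment Exponents]\label{lem:moments}
\leavevmode
\begin{enumerate}
\item[(a)] If $z\notin\cG$ and $p>\max\{0,p^\star/2\}$, then $\liminf_{t\to\infty}\frac1t\ln\E\|E_t\|^p\ge\Lambda(p)$.
\item[(b)] Suppose that $\E\|E_t\|^\vartheta\le Ce^{-ct}$ for all $t$ and all $z$ in a bounded set $\mathcal B$. Then for $p\ge\vartheta>0$,
\[
\limsup_{t\to\infty}\frac1t\ln\sup_{z\in\mathcal B}\E\|E_t\|^p\le\max\{\Lambda(p),-c\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\eta\in(0,\frac12)$ and a large horizon $t$. Let $\zeta$ be the first time $s$ with $\|\nu(Z_s)\|\ge\eta t$. In this proof $C$ and $c'$ may depend on $\eta$ and on $z$ or $\mathcal B$. By \eqref{eq:nu}, Lemma \ref{lem:F} and the maximal inequality, $\Prob(\zeta\le t)\le Ce^{-c't^2}$. With Lemma \ref{lem:apriori} and a smaller $c'$,
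\begin{equation}\label{eq:negl}
\E\Big[1+\sup_{s\le t}\|Z_s\|^p;\ \zeta\le t\Big]\le Ce^{-c't^2}.
\end{equation}
Consider a block $x=z^{n,j}$ with $\|x\|\ge t$, at a state with $\|\nu\|\le\eta t$. Then $\|y^{n,j}-x\|\le\eta\|x\|$. Since
\[
\cL\|x\|^p=p\|x\|^{p-2}\Big(-\lambda\,x\cdot y^{n,j}+\tfrac{\sigma^2}2(p+\tau-2)\|y^{n,j}\|^2\Big),
\]
we obtain, with $C_1$ independent of $\eta$ and $t$,
\begin{equation}\label{eq:power}
\big|\cL\|x\|^p-\Lambda(p)\|x\|^p\big|\le C_1\eta\|x\|^p,\qquad\|x\|\le4r .
\end{equation}

(a) Choose $p'\in(0,p)$ with $\Lambda(p')<\Lambda(p)$, and let $\psi(x)=\|x\|^p-t^{p-p'}\|x\|^{p'}$. Put $\Lambda'=\Lambda(p)-C_1\eta$. For small $\eta$, applying \eqref{eq:power} to $p$ and $p'$ gives $\cL\psi\ge\Lambda'\psi$ in the region considered.

With $\lambda'=-2\ln t$ in place of $\lambda$, Lemma \ref{lem:apriori} shows that $\|E_1\|\ge2t\sqrt{NJ}$ has probability at least $\frac12$ for large $t$. By Lemma \ref{lem:girsanov}, for some $(n,j)$ the event $\Omega_0=\{\|Z^{n,j}_1\|\ge2t\}$ has probability at least $e^{-C(\ln t)^2}$ in the original system. On $\Omega_0$ we have $\psi(Z_1^{n,j})\ge1$ for large $t$.

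On $\Omega_0\cap\{\zeta>1\}$, run the submartingale $e^{-\Lambda's}\psi(Z^{n,j}_s)$ from time $1$. Stop it at the first of $t$, $\zeta$ and the time at which $\|Z^{n,j}_s\|=t$. In the last case $\psi$ vanishes. So \eqref{eq:negl} and \eqref{eq:power} give
\[
e^{-\Lambda'}\big(e^{-C(\ln t)^2}-Ce^{-c't^2}\big)\le4^pe^{-\Lambda't}\,\E\|E_t\|^p+Ce^{|\Lambda'|t-c't^2}.
\]
Let $t\to\infty$ and then $\eta\to0$.

(b) Let $\psi(x)=\varrho(\|x\|/t)\|x\|^p$, where $\varrho$ is smooth, takes values in $[0,1]$, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Put $\Lambda'=\max\{\Lambda(p)+C_1\eta,-c\}$. Suppose that $\|\nu\|\le\eta t$. Where $t\le\|x\|\le2t$, we have $\psi+|\cL\psi|\le Ct^p$ and $r\ge\frac14$. With \eqref{eq:power} this shows that $\cL\psi\le\Lambda'\psi+Ct^pr^\vartheta$ for all $x$. Dynkin's formula gives
\[
\E[\psi(Z^{n,j}_t);\zeta>t]\le e^{\Lambda't}\Big(\psi(z^{n,j})+Ct^p\int_0^te^{-(\Lambda'+c)s}ds\Big)\le Ct^{p+1}e^{\Lambda't}.
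\]
Distinguishing whether some block has norm above $2t$, we find $r^p\le C\sum_{n,j}\psi(z^{n,j})+Ct^pr^\vartheta$. Combine these bounds with \eqref{eq:negl}, and let $t\to\infty$ and then $\eta\to0$.
\end{proof}

We now draw the consequences.

\paragraph{Thresholds.}
Let $\delta>0$ and $0<p<p^\star$. Then $\Lambda(p)<0$, and \eqref{eq:small} and Lemma \ref{lem:moments}(b) give stability in $p$-th mean. For $p<\vartheta$ one uses Jensen's inequality instead.

Conversely, stability in $p$-th mean implies almost sure exponential decay, by Lemma \ref{lem:apriori} and the Borel--Cantelli lemma. So $\delta>0$ by Theorem \ref{thm:rate}. Also $p<p^\star$, since otherwise Lemma \ref{lem:moments}(a) applies with $\Lambda(p)\ge0$.

The condition $2<p^\star$ reads $2\lambda>\tau\sigma^2$. It implies $\delta>0$, because $\gamma<\tau/2$ by \eqref{eq:gammabounds}.

\paragraph{Dependence on the initial distance.}
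Let $c_1=2\lambda-\tau\sigma^2>0$. Let $\mathcal B$ be bounded and $\mathcal B'$ its closed $2$-neighborhood. We have just seen that $\E\|E_t\|^2\le Ce^{-c_2t}$ for initial states in $\mathcal B'$, with $c_2>0$ independent of $\mathcal B$. Since $\|\nu-\bar z\|\le\omega r$, equation \eqref{eq:r2} gives $\eta>0$ with $\cL r^2\le-c_1r^2$ on $\mathcal B'\cap\{r\le\eta\}$.

For $z\in\mathcal B$, let $\zeta$ be the first time $s$ at which $\|E_s\|\ge\eta$ or $\|Z_s-Z_{\lfloor s\rfloor}\|\ge(\lfloor s\rfloor+1)^{-2}$. The process stays in $\mathcal B'$ up to time $\zeta$. Hence $\E[\|E_s\|^2;\zeta\ge s]\le e^{-c_1s}\|E_0\|^2$. Lemma \ref{lem:apriori} and Chebyshev's inequality give
\[
\Prob(k\le\zeta<k+1)\le C(k+1)^4e^{-c_1k}\|E_0\|^2 .
\]
By the strong Markov property at $\zeta$,
\[
\E\|E_t\|^2\le\Big(e^{-c_1t}+C\sum_{k\le t}(k+1)^4e^{-c_1k-c_2(t-k)}\Big)\|E_0\|^2\le Ce^{-ct}\|E_0\|^2
\]
for any $c<\min\{c_1,c_2\}$.

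\paragraph{Exact rates.}
Let $\delta>0$ and $p^\star>0$, and take $\vartheta,c$ from \eqref{eq:small}. The two bounds of Lemma \ref{lem:moments} agree when $p>\max\{\vartheta,p^\star/2\}$ and $\Lambda(p)>-c$. This covers all $p$ above some $p_0<p^\star$.

Next, \eqref{eq:small} holds at $\lambda_0=\tau\sigma^2/2$, where $\delta>0$ and $p^\star=2$. By Lemma \ref{lem:girsanov}, $\E^\lambda\|E_t\|^{\vartheta/2}\le Ce^{-ct/4}$ for all $\lambda$ close to $\lambda_0$, with $\vartheta$ and $c$ taken at $\lambda_0$. For such $\lambda$, Lemma \ref{lem:moments} gives the exact exponent $\Lambda(2)=\tau\sigma^2-2\lambda$.

Finally, suppose that $h$ is Lipschitz. Then $\|\nu-\bar z\|\le\omega r\le C(1+\|z\|)r^2$. By Lemma \ref{lem:apriori}, $\E\|E_t\|^8\le e^{(C_2-8\lambda)t}\|E_0\|^8$ with $C_2$ independent of $\lambda$. For large $\lambda$ this and \eqref{eq:sde} imply $\sup_t\E\|Z_t\|^4<\infty$. Hence
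\[
\E\|\nu(Z_t)-\bar Z_t\|^2\le C(z)\,e^{(C_2/2-4\lambda)t}.
\]
By \eqref{eq:r2}, for large $\lambda$ the function $e^{(2\lambda-\tau\sigma^2(1-1/N))t}\,\E\|E_t\|^2$ is nondecreasing and bounded.

This proves our second main result.

\begin{theorem}[Mean Square and $p$-th Mean Global Exponential Stability]\label{thm:ms}
Let Assumption \ref{ass} hold, and let $N\ge2$ and $\alpha>0$ be arbitrary. Let $\tau=1$ for anisotropic and $\tau=D$ for isotropic noise.
\begin{enumerate}
\item[(i)] The system is globally exponentially stable in mean square if and only if
\[
2\lambda>\tau\sigma^2 .
\]
In that case there is $c>0$, and for each bounded set of initial states a constant $C$, such that $\E\|E_t\|^2\le Ce^{-ct}\|E_0\|^2$ for all $t\ge0$.
\item[(ii)] For $p>0$, the system is globally exponentially stable in $p$-th mean if and only if
\[
\lambda>\sigma^2\max\Big\{\gamma_{N,\tau},\ \frac{p+\tau-2}2\Big\}.
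\]
\item[(iii)] If $\delta>0$ and $p^\star>0$, there is $p_0<p^\star$ such that $\frac1t\ln\E\|E_t\|^p\to\frac{\sigma^2}2p(p-p^\star)$ for all $p>p_0$ and $z\notin\cG$.
\item[(iv)] For $z\notin\cG$ and $\lambda$ in a neighborhood of $\tau\sigma^2/2$, we have $\frac1t\ln\E\|E_t\|^2\to-(2\lambda-\tau\sigma^2)$. If $h$ is Lipschitz and $\lambda$ is sufficiently large, the limit is $-(2\lambda-\tau\sigma^2(1-\frac1N))$ instead.
\end{enumerate}
\end{theorem}

Thus, under Assumption \ref{ass}, the condition $2\lambda>\sigma^2$ proposed in \cite{GHN} is the right one. The rate $2\lambda-\sigma^2$ is exact near the threshold, but not in general. In contrast to the definition used in \cite{GHN}, our prefactor $C$ is uniform only on bounded sets.

Some questions remain. We do not decide almost sure stability for isotropic noise on the line $2\lambda=(D-2)\sigma^2$ with $D\ge3$. We do not determine the sign of $\gamma_{N,1}$ for $N\ge4$. Bounded objectives and time discretizations are not covered by Theorems \ref{thm:as} and \ref{thm:ms}.

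\section{Instability for General Objectives}\label{sec:example}

We finally show that the convex part of $f$ cannot be dropped. Let $D=1$ and $f(x)=-|x|$. This function is unbounded below, but $f(x)+\eps x^2$ satisfies Assumption \ref{ass} for every $\eps>0$. Put $R(z)=\max_n|z^n|$, and call $z\ne0$ \emph{sparse} if $\|z\|\le\sqrt N R(z)/4$. Sparse states exist for $N\ge16$.

\begin{lemma}[Doubling]\label{lem:double}
There are $T\in(0,1]$ with $e^{2|\lambda|T}\le2$ and $N_0\ge16$, depending only on $\lambda$ and $\sigma$, such that the following holds for $N\ge N_0$. If $z$ is sparse and $\alpha R(z)$ exceeds a constant depending on $N,\lambda,\sigma$, then with probability at least $\frac34$ the process $R(Z_t)$ reaches $2R(z)$ before time $T$, and the state at that moment is sparse.
\end{lemma}

\begin{proof}
By scaling we may assume that $R(z)=1$ and that $\alpha$ is large. Here $c$ and $C$ depend only on $\lambda$ and $\sigma$. Let $\zeta=T\wedge\inf\{t:R(Z_t)=2\}$. Up to time $\zeta$ we have $|Y^n|\le4$, so $\E\sup_{t\le\zeta}|Z^n_t-z^n|^2\le CT$. Fix $T$ so small that $e^{2|\lambda|T}\le2$ and
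\[
\Omega_0=\big\{R(Z_t)\ge\tfrac34\text{ and }\|Z_t\|\le\tfrac12\sqrt N\text{ for all }t\le\zeta\big\}
\]
has probability at least $\frac78$. It suffices to show that $\E[\zeta;\Omega_0]\le T/8$, since then $\Prob(\Omega_0\cap\{\zeta<T\})\ge\frac34$.

Let $\eta=\alpha^{-1/2}$, and consider the sets of states
\[
\mathcal D_1=\{|\nu-\bar z|\ge\tfrac18\},\qquad\mathcal D_2=\{|z^n+z^k|\le\eta\text{ and }|z^n-z^k|\ge1\text{ for some }n,k\}.
\]
On $\Omega_0$ the path lies in $\mathcal D_1\cup\mathcal D_2$ up to time $\zeta$. Indeed, outside $\mathcal D_2$ all agents with $|z^n|\ge R-\eta$ have the same sign. Then $|\nu|\ge\frac34-\eta-4Ne^{-\sqrt\alpha}\ge\frac58$, while $|\bar z|\le\frac12$.

For $n\ne k$ we have $|y^n|^2+|y^k|^2\ge\frac12|z^n-z^k|^2$. So Dynkin's formula for $\sqrt{(z^n+z^k)^2+\eta^2}$, summed over pairs, bounds the expected time spent in $\mathcal D_2$ before $\zeta$ by $CN^2\eta$.

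For $\mathcal D_1$, let $K\ge1$ and $v=N^{-2}\sum_{n,k}\cosh(K(z^n-z^k))\ge1$. For $n\ne k$ and $x=K(z^n-z^k)$,
\[
\cL\cosh x\ge\Big(\frac{\sigma^2}8x^2-|\lambda||x|\Big)\cosh x+\frac{\sigma^2K^2}4\big(|y^n|^2+|y^k|^2\big).
\]
We use $|x|\ge\ln\cosh x$, the convexity of $s(\ln s)^2$ on $[1,\infty)$, and $\frac1N\sum_n|y^n|^2\ge|\nu-\bar z|^2$. This gives
\[
\cL v\ge c\big(v(\ln v)^2+K^2\mathbf 1_{\mathcal D_1}\big)-C .
\]
Put $\Phi(v)=\int_1^v\big(s(\ln s)^2+K^2\big)^{-1}ds$. Before $\zeta$, the quadratic variation density of $v$ is at most $C_K/N$, with $C_K$ independent of $N$ and $\alpha$. Hence
\[
\cL\Phi(v)\ge c\,\mathbf 1_{\mathcal D_1}-CK^{-2}-C_K/N .
\]
The expected time spent in $\mathcal D_1$ before $\zeta$ is therefore at most $C(\Phi(\infty)+K^{-2}+C_K/N)$. By dominated convergence, $\Phi(\infty)\to0$ as $K\to\infty$. Choose first $K$, then $N_0$, and then $\alpha$ large.
\end{proof}

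Start from a sparse state with $\alpha R(z)$ large, and apply the lemma $k$ times using the strong Markov property. With probability at least $(3/4)^k$ we reach a sparse state of radius $2^kR(z)$ by time $kT$. Sparse states satisfy $r\ge R-|\bar z|\ge\frac34R$. By \eqref{eq:r2}, $e^{2|\lambda|t}\|E_t\|^2$ is a submartingale. Optional stopping gives
\[
\E\|E_{kT}\|^2\ge e^{-2|\lambda|kT}\Big(\frac34\Big)^k\frac9{16}\,4^kR(z)^2\ge\frac9{16}\Big(\frac32\Big)^kR(z)^2 .
\]
The submartingale property extends the exponential growth to all times.

\begin{theorem}[Mean Square Instability]
Let $D=1$ and $f(x)=-|x|$. For all $\lambda\in\R$ and $\sigma>0$ there is $N_0$ such that, for every $N\ge N_0$ and every $\alpha>0$, some initial state satisfies
\[
\liminf_{t\to\infty}\frac1t\ln\E\|E_t\|^2>0 .
\]
\end{theorem}

\end{document}
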